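# A waist inequality for Bingham distributions and the optimality of Gaussian principal components among nonexpansive embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principal subspaces of an elliptical random element are stochastically optimal among linear subspaces. We ask whether a nonlinear map can do better. For a Gaussian element of a separable Hilbert space, we show that no map into $\mathbb R^q$ that does not expand distances can do so. Given the distance between two independent observations, the distance between their images is stochastically largest for the first $q$ principal components. Among these maps, principal components therefore minimize all monotone stress criteria of multidimensional scaling at once. For scale mixtures of Gaussian elements, which include all elliptical elements of infinite rank, the analogous property holds for odd maps and distances to the center, with no moment conditions. In infinite dimension, the property for pairs holds for every scatter operator only when the mixture is Gaussian. The proofs rest on a sharp waist inequality for Bingham distributions, obtained by combining the heat flow with a weak mean curvature flow.

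*Key words:* Bingham distribution, Elliptical distributions, Multidimensional scaling, Principal components, Waist inequality

*AMS Subject Classification:* 62H25; 60E15

## 1. Introduction

Principal components are usually justified by comparing them with other orthogonal projections. Among projections of a given rank, they minimize the mean squared residual and the mean loss in squared interpoint distances (Mardia *et al.*, 1979, Chapter 14). For elliptical distributions the choice of a quadratic loss is immaterial. Boente, Salibián Barrera and Tyler (2014) proved that an elliptical element of infinite rank in a separable Hilbert space is a scale mixture of Gaussian elements. They also proved that its first $q$ principal components give the stochastically largest projection norm and the stochastically smallest residual norm. More recently, Sayde *et al.* (2026) studied linear reductions of heavy-tailed data under a logarithmic loss.

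In practice, the competitors of principal components are often nonlinear. Multidimensional scaling minimizes a stress, that is, an average discrepancy between original and embedded distances (Kruskal, 1964; Sammon, 1969). Maximum variance unfolding (Weinberger and Saul, 2006), in its population version, maximizes the variance over maps that do not expand distances (Arias-Castro and Pelletier, 2013). Orthogonal projections are such maps, which suggests the following question. *Does the stochastic optimality of principal components survive when projections are replaced by arbitrary nonexpansive maps?*

For Gaussian data and the variance criterion, a positive answer follows from the Gaussian Poincaré inequality. For whole distributions, the closest results that we know are waist inequalities, which bound from below the measure of the neighborhoods of a fiber of a continuous map. Gromov (2003) treated the uniform distribution on the sphere and the standard Gaussian distribution. Akopyan and Karasev (2020) gave two extensions. Their Theorem 1.1 allows any covariance matrix, but concerns an unspecified fiber and carries no information on the norm of the observation. Their Theorems 4.1 and 4.2 concern the zero fiber of an odd map, but require spherical symmetry. A stress involves the original and the embedded distance jointly. We thus need an inequality that holds for any covariance and *conditionally on the norm*, that is, for the distributions of Bingham (1974).

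This inequality is established in Section 2. In Section 3.1 we use it to show that, for centered scale mixtures of Gaussian elements, principal components are conditionally stochastically optimal among odd nonexpansive maps. For these mixtures, both stochastic properties in Boente *et al.* (2014) are special cases. Section 3.2 contains the answer to our question. For distances between independent Gaussian observations, principal components are optimal among *all* nonexpansive maps into $\mathbb R^q$, and a non-Euclidean metric on $\mathbb R^q$ does not help. We also give a weaker bound for scale mixtures and show that, in infinite dimension, no non-Gaussian mixing law has the exact property for all scatter operators. Section 4 lists some consequences. The analytic part of the argument is given in the Appendix.

## 2. Directions of Gaussian vectors with a given norm

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$ and $|\cdot|$ the Euclidean norm. We write $A\le_s B$ when $\mathbb P(A>t)\le\mathbb P(B>t)$ for all $t$.

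The Krasnoselskii genus $\operatorname{gen}(Z)$ of a closed set $Z=-Z\subset\mathbb S$ is the least $j$ for which there is an odd continuous map $Z\to\mathbb R^j\setminus\{0\}$, with $\operatorname{gen}(\emptyset)=0$ (see Rabinowitz, 1986). The Borsuk–Ulam theorem states that $\operatorname{gen}(\mathbb S)=n$. If $F:Z\to\mathbb R^j$ is odd and continuous, then
$$\operatorname{gen}\big(F^{-1}(0)\big)\ge \operatorname{gen}(Z)-j. \tag{1}$$
Indeed, a nonvanishing odd continuous map on $F^{-1}(0)$ has an odd continuous extension $G$ to $Z$, and $(F,G)$ has no zero.

Fix $1\le q<n$, and let $\mathcal Z$ be the class of closed symmetric subsets of $\mathbb S$ with genus at least $n-q$. By (1), it contains the zero set of every odd continuous map $\mathbb S\to\mathbb R^q$. Put
$$h_Z(x)=\max_{c\in Z}x^{\mathrm T}c,\qquad h_*(x)=(x_{q+1}^2+\dots+x_n^2)^{1/2}.$$
On $\mathbb S$, $h_Z$ is the cosine of the geodesic distance to $Z$. The function $h_*$ corresponds to the great subsphere $Z_*=\{x\in\mathbb S:x_1=\dots=x_q=0\}$, which belongs to $\mathcal Z$.

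**Definition 2.1.** *The law of a random vector $U\in\mathbb S$ is $q$-aligned if $h_*(U)\le_s h_Z(U)$ for every $Z\in\mathcal Z$.*

Equivalently, for each radius, $Z_*$ has the least probable neighborhood among the sets in $\mathcal Z$.

Let $(\Theta_s)_{s\ge0}$ be Brownian motion on $\mathbb S$, with the spherical Laplacian $\Delta_{\mathbb S}$ as generator. When $\Theta_0$ has law $\nu$, the law of $\Theta_s$ is denoted by $\nu_s$. The next result is proved in the Appendix.

**Proposition 2.1.** *Let $n\ge q+2$. If $\nu$ is $q$-aligned and the law of $h_*$ under $\nu$ has no atoms, then $\nu_s$ is $q$-aligned for every $s>0$.*

Let $V\sim N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_n))$. Given $|V|=r$, the direction $V/|V|$ has the Bingham distribution $\beta_r$, whose density on $\mathbb S$ is proportional to $\exp\{-r^2\sum_jx_j^2/(2\lambda_j)\}$. Up to a rotation, every Bingham distribution has this form.

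**Proposition 2.2.** *If $\lambda_1\ge\dots\ge\lambda_n>0$, then $\beta_r$ is $q$-aligned for all $r>0$ and $1\le q<n$.*

PROOF. We fix $q$ and use induction on $n\ge q+1$. Since $\beta_r$ depends continuously on $(r,\lambda_1,\dots,\lambda_n)$ in total variation, we may assume that the $\lambda_j$ are distinct.

Write $V=V_0+B_{\lambda_n}$, where $B$ is a standard Brownian motion in $\mathbb R^n$ and $V_0$ is an independent centered Gaussian vector with covariance $\operatorname{diag}(\lambda_j-\lambda_n)$. Given $|V_0|=r$, the direction of $V_0$ has a Bingham distribution $\beta_r^0$ on the equator $\mathbb S\cap\{x_n=0\}$.

The skew-product decomposition (Itô and McKean, 1965, Section 7.15) reads
$$V_0+B_t=R_t\,\Theta_{T_t},\qquad T_t=\tfrac12\int_0^tR_u^{-2}\,du .$$
Here, given $V_0$, $R$ is a Bessel process started at $|V_0|$ and $\Theta$ is an independent spherical Brownian motion started at $V_0/|V_0|$. Hence, given the whole path $R$, the law of $V/|V|$ is $\nu_s$, with $\nu=\beta^0_{R_0}$ and $s=T_{\lambda_n}$. We claim that this law is $q$-aligned.

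Suppose first that $n=q+1$, and take $Z\in\mathcal Z$ and $c\in Z$. Let $e_n$ be the last coordinate vector. By orthogonal invariance, $|c^{\mathrm T}\Theta_s|$ and $|e_n^{\mathrm T}\Theta_s|$ are continuous strong Markov processes on $[0,1]$ with the same transition function. The second one starts at $0$. Running independent copies until they meet, and together afterwards, gives
$$h_*(\Theta_s)=|e_n^{\mathrm T}\Theta_s|\le_s|c^{\mathrm T}\Theta_s|\le h_Z(\Theta_s).$$

Suppose now that $n\ge q+2$. For $Z\in\mathcal Z$, the set $Z'=Z\cap\{x_n=0\}$ has genus at least $n-1-q$ by (1), and $h_Z\ge h_{Z'}$. The induction hypothesis then shows that $\nu$, viewed as a law on $\mathbb S$, is $q$-aligned. Under the uniform law on the equator, $h_*^2$ has a beta distribution, so $h_*$ has no atoms under $\nu$. The claim follows from Proposition 2.1.

Finally, for fixed $Z$ and $z$, average over $R$ conditionally on $R_{\lambda_n}=|V|$. This gives $\beta_r\{h_*\ge z\}\le\beta_r\{h_Z\ge z\}$ for almost every $r$, and hence for every $r$ by continuity. □

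**Remark 2.1.** The inequality is sharp, since $Z_*\in\mathcal Z$. When the $\lambda_j$ are equal and $Z$ is the zero set of an odd map, it is Theorem 4.1 of Akopyan and Karasev (2020), which they prove by Gromov's method of convex partitions.

## 3. Nonlinear optimality properties of principal components

Throughout this section, $\mathcal H$ is a separable Hilbert space of dimension greater than $q$, and $V\in\mathcal H$ is a centered Gaussian element. Its covariance operator $\boldsymbol\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $\phi_j$. The orthogonal projection onto the span of $\phi_1,\dots,\phi_q$ is denoted by $\pi_q$. A map is *nonexpansive* if it is Lipschitz with constant at most one.

We say that $A\le_sB$ *given* $R$ if $\mathbb P(R\in I,A>t)\le\mathbb P(R\in I,B>t)$ for all $t$ and all Borel sets $I$. This relation is clearly preserved under mixtures. By the conditional quantile transform, it holds if and only if there is a triple $(\tilde R,\tilde A,\tilde B)$ such that
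$$(\tilde R,\tilde A)\sim(R,A),\qquad(\tilde R,\tilde B)\sim(R,B),\qquad\tilde A\le\tilde B. \tag{2}$$
Tightness of these triples shows that the relation is also preserved under convergence in distribution.

### 3.1. Stochastic optimality among odd maps for scale mixtures

Let $X=SV$, with $S\ge0$ independent of $V$. By Proposition 2.1 of Boente *et al.* (2014), every elliptical element centered at zero whose scatter operator has infinite rank is distributed in this way.

**Proposition 3.1.** *Let $X=SV$ and let $F:\mathcal H\to\mathbb R^q$ be odd and continuous. Then*
$$\operatorname{dist}\big(X,F^{-1}(0)\big)\le_s\|\pi_qX\|\quad\text{given }\|X\|. \tag{3}$$
*If $F$ is also nonexpansive, then $|F(X)|\le_s\|\pi_qX\|$ given $\|X\|$, and*
$$\|X-\pi_qX\|^2\le_s\|X\|^2-|F(X)|^2 .$$

PROOF. Conditioning on $S$, we may take $X=V$. Note that $\operatorname{dist}(x,F^{-1}(0))\le\|x\|$, because $F(0)=0$. This proves (3) when the rank of $\boldsymbol\Gamma$ is at most $q$.

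Let the rank be a finite $n>q$, and identify the span of $\phi_1,\dots,\phi_n$ with $\mathbb R^n$. Given $\|V\|=r$, write $V=rU$ with $U\sim\beta_r$. Only levels $0\le t<r$ need to be considered. As in Akopyan and Karasev (2020, Theorem 4.2), put $r'=(r^2-t^2)^{1/2}$ and
$$Z=\{c\in\mathbb S:F(r'c)=0\}\in\mathcal Z .$$
If $h_Z(U)\ge r'/r$, some $c\in Z$ satisfies $|rU-r'c|^2\le r^2-r'^2=t^2$, so $\operatorname{dist}(rU,F^{-1}(0))\le t$. On the other hand, $h_*(U)\ge r'/r$ if and only if $\|\pi_q(rU)\|\le t$. Thus (3) follows from Proposition 2.2.

If the rank is infinite, apply this case to $\pi_nV$ and let $n\to\infty$.

For nonexpansive $F$ we have $|F(x)|\le\operatorname{dist}(x,F^{-1}(0))$. The remaining assertions then follow from (3) and (2). □

When $F$ gives the coordinates of an orthogonal projection, we recover Proposition 3.2 of Boente *et al.* (2014) and, for scale mixtures, their Proposition 3.1.

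**Remark 3.1.** Oddness cannot be dropped, as $F(x)=(\|x\|,0,\dots,0)$ shows. Nor can the scale mixture be replaced by an arbitrary finite-dimensional elliptical vector. Take $q=1$, $F(x)=(x_1+x_2)/\sqrt2$ and $X=(2\cos\omega,\sin\omega)$, with $\omega$ uniform on $[0,2\pi]$. Then $\|\pi_1X\|=|X_1|$ is a function of $\|X\|$, while $|F(X)|>|X_1|$ with positive probability.

### 3.2. An optimality property related to pairwise distances

For distances between observations, no symmetry of the map is needed. Call a metric space $(\mathcal Y,d)$ a *$q$-dimensional target* if it admits a continuous injection into $\mathbb R^q$. Examples are $\mathbb R^q$ with any norm or any Riemannian metric, and in particular hyperbolic $q$-space. Given independent copies $X,X'$ and a map $f:\mathcal H\to\mathcal Y$, put
$$R=\|X-X'\|,\qquad d_f=d\big(f(X),f(X')\big),\qquad d_\pi=\|\pi_q(X-X')\| .$$

**Proposition 3.2.** *Let $X=\mu+V$ be Gaussian. For every nonexpansive map $f$ from $\mathcal H$ into a $q$-dimensional target,*
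$$d_f\le_s d_\pi\quad\text{given }R.$$

PROOF. The elements $M=(X+X')/2$ and $W=X-X'$ are independent, and $W$ is centered Gaussian with covariance $2\boldsymbol\Gamma$. Let $\iota:\mathcal Y\to\mathbb R^q$ be a continuous injection. For $m\in\mathcal H$, the map
$$F_m(w)=\iota\big(f(m+w/2)\big)-\iota\big(f(m-w/2)\big)$$
is odd and continuous. The function $w\mapsto d(f(m+w/2),f(m-w/2))$ is nonexpansive and vanishes on $F_m^{-1}(0)$. Hence
$$d\big(f(m+w/2),f(m-w/2)\big)\le\operatorname{dist}\big(w,F_m^{-1}(0)\big). \tag{4}$$
Apply (3) to $W$ and $F_m$, and integrate with respect to the law of $M$. □

A *monotone stress* is a nonnegative Borel function $\rho(r,t)$, defined for $0\le t\le r$, that is nonincreasing in $t$.

**Corollary 3.1.** *Let $X$ and $f$ be as in Proposition 3.2, and let $\rho$ be a monotone stress.*

*(a) We have $\rho(R,d_\pi)\le_s\rho(R,d_f)$.*

*(b) Assume that the target is Euclidean $\mathbb R^q$, that $\lambda_q>\lambda_{q+1}$, that $\rho$ is strictly decreasing in $t$, and that $\mathbb E\rho(R,d_\pi)<\infty$. Then $\mathbb E\rho(R,d_f)=\mathbb E\rho(R,d_\pi)$ if and only if, on the support of $X$, $f$ equals $x\mapsto(\langle x,\phi_j\rangle)_{j\le q}$ followed by an isometry of $\mathbb R^q$.*

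PROOF. Part (a) follows from (2), and sufficiency in (b) is clear.

If the expectations are equal, then $\tilde A=\tilde B$ almost surely in (2). So $\mathbb Ed_f^2=\mathbb Ed_\pi^2$, that is, $\mathbb E|f(X)-\mathbb Ef(X)|^2=\sum_{j\le q}\lambda_j$. It remains to identify the equality case in the Gaussian Poincaré inequality.

Write $X=\mu+\sum_j\lambda_j^{1/2}\xi_j\phi_j$, where $j$ ranges over the indices with $\lambda_j>0$ and the $\xi_j$ are independent standard normal. By Rademacher's theorem, applied to finitely many variables at a time, the derivatives $v_j$ of $f$ at $X$ in the directions $\phi_j$ exist almost surely. Any finite number of them form a matrix with $q$ rows and operator norm at most one. Hence $|v_j|\le1$ and $\sum_j|v_j|^2\le q$.

Let $f_i$ be the component of degree $i$ in the Hermite expansion of $f(X)$. Then
$$\sum_{j\le q}\lambda_j=\sum_{i\ge1}\mathbb E|f_i|^2\le\sum_{i\ge1}i\,\mathbb E|f_i|^2=\sum_j\lambda_j\mathbb E|v_j|^2\le\sum_{j\le q}\lambda_j .$$
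Equality in the first inequality makes $f(X)$ affine in the $\xi_j$, so the $v_j$ are constant. Since $\lambda_q>\lambda_{q+1}$, equality in the second gives $|v_j|=1$ for $j\le q$ and $v_j=0$ otherwise. A square matrix with unit columns and operator norm at most one is orthogonal. So $f$ has the stated form almost surely, and on the support by continuity. □

Independent elliptical observations have different random scales, and their midpoint is no longer independent of their difference. The next result bounds the effect of this dependence and shows that the effect is real.

**Proposition 3.3.** *Let $X=\mu+SV$ and $X'=\mu+S'V'$, where $(S',V')$ is an independent copy of $(S,V)$. Put $\theta=2\min(S^2,S'^2)/(S^2+S'^2)$, with $\theta=1$ if $S=S'=0$.*

*(a) For every nonexpansive $f$ into a $q$-dimensional target,*
$$d_f\le_s\theta\, d_\pi+(1-\theta)R\quad\text{given }R.$$

*(b) Let $\mathcal H$ be infinite-dimensional and fix the law of $S$. Then $d_f\le_sd_\pi$ holds for every covariance operator $\boldsymbol\Gamma$ of infinite rank and every nonexpansive $f:\mathcal H\to\mathbb R^q$ if and only if $S$ is almost surely constant.*

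PROOF. (a) Condition on $(S,S')$. If either is zero, the assertion reduces to $d_f\le R$. Otherwise let $\alpha=S^2/(S^2+S'^2)$, $M=(1-\alpha)X+\alpha X'$ and $W=X-X'$. The elements $M$ and $W$ are jointly Gaussian and uncorrelated, hence independent. Moreover $X=M+\alpha W$, $X'=M-(1-\alpha)W$ and $\theta/2=\min(\alpha,1-\alpha)$. Therefore
$$d_f\le d\big(f(M+\theta W/2),f(M-\theta W/2)\big)+(1-\theta)\|W\| .$$
Given $M$, apply (4) and (3) to $\theta W$, and then integrate.

(b) Sufficiency is Proposition 3.2. For necessity, let $\boldsymbol\Gamma$ have the eigenvalue $1/N$ repeated $N$ times, followed by $2^{-j}/N$, $j\ge1$. As $N\to\infty$, $\|V\|\to1$ and $\|\pi_qV\|\to0$ in probability. For $f(x)=(\|x-\mu\|,0,\dots,0)$ we get $d_f\to|S-S'|$ and $d_\pi\to0$ in distribution. Hence $S=S'$ almost surely, and $S$ is constant. □

## 4. Applications and further comments

Corollary 3.1 covers the raw stress $(r-t)^2$, Sammon's stress $(r-t)^2/r$, the S-stress $(r^2-t^2)^2$ and the distortion $r/t$. Each may be truncated for robustness, or multiplied by an arbitrary nonnegative weight depending on $r$, such as one that retains only close pairs. Since the comparison is stochastic, the mean may also be replaced by a quantile. At a Gaussian distribution, principal components minimize all of these criteria over nonexpansive maps. Taking $\rho(r,t)=\mathbf 1\{r\ge r_0,\ t\le t_0\}$ shows that they also minimize the probability that two distant observations are displayed as neighbors.

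Proposition 3.1 gives a nonlinear variational meaning to spherical principal components. If $X=SV$ and $\mathbb P(X=0)=0$, every odd nonexpansive $F:\mathcal H\to\mathbb R^q$ satisfies
$$\mathbb E\frac{|F(X)|^2}{\|X\|^2}\le\sum_{j\le q}\langle\phi_j,\widetilde{\boldsymbol\Gamma}\phi_j\rangle,\qquad\widetilde{\boldsymbol\Gamma}=\mathbb E\frac{X\otimes X}{\|X\|^2},$$
with equality for the principal component scores. By Proposition 4.1 of Boente *et al.* (2014), the bound is the sum of the $q$ largest eigenvalues of $\widetilde{\boldsymbol\Gamma}$.

These are population statements. They bound the performance on new observations of any nonexpansive map fitted to an independent sample. They do not concern the fit to the training sample, nor embeddings that are allowed to expand distances. We do not claim that the bound in Proposition 3.3(a) is sharp when $S$ is not constant.

## A. Appendix

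We prove Proposition 2.1. Put $k=n-q-1\ge1$ and fix $Z\in\mathcal Z$, so that $\operatorname{gen}(Z)\ge k+1$. The plan is to move $Z$ by a weak $k$-dimensional mean curvature flow that stays in $\mathcal Z$, and to apply a maximum principle to the probabilities of the neighborhoods of the moving set.

Several known ideas enter the argument. The flow is defined by a parabolic version of the $p$-convex hulls of Harvey and Lawson (2013), and Lemma A.2(c) is an analog of the local maximum principle of Rossi (1960). The index bound in Lemma A.1 is standard in minimax theory (see Lazer and Solimini, 1988). Differential inequalities for the distance to a flow of arbitrary codimension are due to Ambrosio and Soner (1996). Comparing masses through a maximum principle is classical in symmetrization (Baernstein, 2019). For domains, a related link between heat flow and mean curvature flow appears in Coulibaly-Pasquier and Miclo (2021).

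Let $\operatorname{Hess}$ denote the Hessian on $\mathbb S$. Let $\sigma_k$ denote the sum of the $k$ smallest eigenvalues of a quadratic form, which equals its least trace on a $k$-dimensional subspace. Define $\mathcal G$ as the class of smooth functions $g(c,\tau)$ on $\mathbb S\times[0,\infty)$ that are even in $c$ and satisfy
$$\partial_\tau g\le\sigma_k(\operatorname{Hess}g). \tag{A.1}$$
By the chain rule, if $g_1,\dots,g_N$ satisfy (A.1), so does $\Psi(g_1,\dots,g_N)$ for any smooth convex $\Psi$ that is nondecreasing in each variable.

For an even continuous function $u$ on $\mathbb S$, put
$$\Lambda(u)=\inf\{a:\operatorname{gen}(\{u\le a\})\ge k+1\}.$$
This number is finite, and $|\Lambda(u)-\Lambda(v)|\le\sup|u-v|$.

**Lemma A.1.** *If $g\in\mathcal G$, then $\Lambda(g(\cdot,\tau))$ is nonincreasing in $\tau$.*

PROOF. We first show that an even Morse function $u$ has a critical point of index at least $k$ at the level $a=\Lambda(u)$. Suppose not. Apply Morse theory on the projective space (Milnor, 1963, Section 3) and lift to $\mathbb S$. For small $\varepsilon>0$, we obtain an odd retraction of $\{u\le a+\varepsilon\}$ onto the union of $\{u\le a-\varepsilon\}$ and finitely many antipodal pairs of attached cells, each of dimension at most $k-1$.

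The set $\{u\le a-\varepsilon\}$ has an odd continuous map into the sphere of dimension $k-1$. This map extends over one cell of each pair, because the boundary of the cell has dimension less than $k-1$. It extends over the other cell by oddness. So $\operatorname{gen}(\{u\le a+\varepsilon\})\le k$, a contradiction.

For a symmetric matrix $A$, let $g^A(c,\tau)=g(c,\tau)+c^{\mathrm T}Ac$. The map $c\mapsto cc^{\mathrm T}$ is an immersion of $\mathbb S$. By Sard's theorem, for each $\tau$ the function $g^A(\cdot,\tau)$ is Morse for almost every $A$. By Fubini's theorem, there are arbitrarily small $A$ for which it is Morse for almost every $\tau$. Fix such an $A$.

The function $\ell(\tau)=\Lambda(g^A(\cdot,\tau))$ is locally Lipschitz. Let $\tau>0$ be a time at which $\ell$ is differentiable and $g^A(\cdot,\tau)$ is Morse. At nearby times, the critical points form finitely many smooth nondegenerate branches of constant index. By the first step, one branch $c(\cdot)$ of index at least $k$ satisfies $\ell(\tau_j)=g^A(c(\tau_j),\tau_j)$ along a sequence $\tau_j\downarrow\tau$, and hence also at $\tau$. Evaluating at $(c(\tau),\tau)$, we get
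$$\ell'(\tau)=\partial_\tau g\le\sigma_k(\operatorname{Hess}g)\le\sigma_k(\operatorname{Hess}g^A)+4k\|A\|_{\rm op}\le4k\|A\|_{\rm op}.$$
Integrate in $\tau$ and let $A\to0$. □

Let $\mathcal G_Z$ consist of those $g\in\mathcal G$ with $g(\cdot,0)\le0$ on $Z$. Define
$$\Sigma=\{(c,\tau):g(c,\tau)\le0\text{ for all }g\in\mathcal G_Z\},\qquad\Sigma_\tau=\{c:(c,\tau)\in\Sigma\}.$$
The set $\Sigma$ is closed and each $\Sigma_\tau$ is symmetric.

**Lemma A.2.** *(a) $\Sigma_0=Z$.*

*(b) $\Sigma_\tau\in\mathcal Z$ for all $\tau\ge0$.*

*(c) Let $y_0=(c_0,\tau_0)\in\Sigma$ with $\tau_0>0$. If $u$ is smooth near $y_0$ and $u|_\Sigma$ has a local maximum at $y_0$, then $\partial_\tau u\ge\sigma_k(\operatorname{Hess}u)$ at $y_0$.*

PROOF. (a) Clearly $Z\subset\Sigma_0$. If $c\notin Z$, take a smooth even $g_0$ that vanishes on $Z$ and is positive at $c$. For large $K$ we have $g_0-K\tau\in\mathcal G_Z$, so $c\notin\Sigma_0$.

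For the other parts we use a separation property: *if $C$ is compact and disjoint from $\Sigma$, some nonnegative $g\in\mathcal G_Z$ is positive on $C$.* To see this, cover $C$ by finitely many sets $\{g_i>0\}$ with $g_i\in\mathcal G_Z$. Then take $g=\sum_i\Psi(g_i)$, where $\Psi\ge0$ is smooth, convex and vanishes exactly on $(-\infty,0]$.

(b) Suppose that $\operatorname{gen}(\Sigma_\tau)\le k$. Then some odd continuous $F:\mathbb S\to\mathbb R^k$ has no zero on $\Sigma_\tau$. Take $g$ as above for $C=F^{-1}(0)\times\{\tau\}$. For small $a>0$, $F$ has no zero on $\{g(\cdot,\tau)\le a\}$, so $\Lambda(g(\cdot,\tau))>0$. But $\Lambda(g(\cdot,0))\le0$, since $Z\subset\{g(\cdot,0)\le0\}$. This contradicts Lemma A.1.

(c) Suppose that $\partial_\tau u<\sigma_k(\operatorname{Hess}u)$ at $y_0$. Replace $u(y)$ by $u(y)-u(y_0)-|y-y_0|^4$. Choose a small closed ball $N\subset\mathbb S\times(0,\infty)$ around $y_0$, disjoint from its antipodal image, and $\delta>0$, so that $u$ satisfies (A.1) on $N$ and $u<-2\delta$ on $\Sigma\cap\partial N$.

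Apply the separation property to $C=\partial N\cap\{u\ge-2\delta\}$ and multiply by a large constant. This gives a nonnegative $g\in\mathcal G_Z$ with $g>u+2\delta$ on all of $\partial N$.

Mollifying the maximum yields a smooth convex function $\Psi(a,b)\ge\max(a,b)$, nondecreasing in each variable, that equals $a$ when $a\ge b+\delta$. Define $G=\Psi(g,u+\delta)$ on $N$, extend it evenly to the antipodal ball, and put $G=g$ elsewhere. Since $G=g$ near $\partial N$, we have $G\in\mathcal G_Z$. However, $G(y_0)\ge\delta$, which contradicts $y_0\in\Sigma$. □

Put $h(x,\tau)=h_{\Sigma_\tau}(x)$. This function is upper semicontinuous, because $\Sigma$ is closed. Given a nonnegative $\psi\in C_c^\infty(0,1)$, define on $[0,1]$
$$\Phi(z)=\int_0^z\psi(v)\,dv,\qquad\chi(z)=\int_0^z\frac{\psi(v)}{v^2}\,dv,\qquad L\Phi=(1-z^2)\psi'+b\,\psi,$$
where $b(z)=k/z-(n-1)z$.

Let $\nabla$ and $\Delta$ denote the Euclidean gradient and Laplacian in $x$. A function $H$ that is homogeneous of degree one satisfies, on $\mathbb S$,
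$$|\nabla_{\mathbb S}H|^2=|\nabla H|^2-H^2,\qquad\Delta_{\mathbb S}H=\Delta H-(n-1)H. \tag{A.2}$$
Where $h_*>0$ we have $|\nabla h_*|=1$ and $\Delta h_*=k/h_*$. It follows that
$$\Delta_{\mathbb S}\Phi(h_*)=(L\Phi)(h_*). \tag{A.3}$$

**Lemma A.3.** *In the sense of distributions on $\mathbb S\times(0,\infty)$,*
$$\Delta_{\mathbb S}\Phi(h)\ge(L\Phi)(h)+\partial_\tau\chi(h).$$

PROOF. For $\delta>0$, $x\in\mathbb R^n$ and $\tau>0$, let
$$H(x,\tau)=\sup_{(c,t)\in\Sigma}e^{-(\tau-t)^2/\delta}\,x^{\mathrm T}c .$$
Then $0\le h\le H\le|x|$, and $H$ is convex and positively homogeneous in $x$. It is a supremum of functions that are locally uniformly bounded in $C^2$, so it is locally Lipschitz and locally semiconvex in $(x,\tau)$.

We use two facts about semiconvex functions (Evans and Gariepy, 1992, Sections 6.3 and 6.4). They have a second order Taylor expansion almost everywhere, and their distributional Laplacian is at least their pointwise Laplacian. By homogeneity, $H$ has such an expansion at almost every point of $\mathbb S\times(0,\infty)$.

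Let $x_0\in\mathbb S$ and suppose that $H(x_0,\tau_0)\ge z_0>0$. The supremum is attained at some $(c_0,t_0)$, and $w=e^{-(\tau_0-t_0)^2/\delta}\ge z_0$. Thus
$$|\tau_0-t_0|^2\le\delta\log(1/z_0). \tag{A.4}$$
As $\delta\downarrow0$, $H(x_0,\tau_0)$ decreases. If its limit is positive, (A.4) shows that all limit points of $c_0$ lie in $\Sigma_{\tau_0}$. Since $h\le H=w\,x_0^{\mathrm T}c_0$, we conclude that $H\to h$ pointwise and that $w\to1$ where $h>0$.

Now take $z_0=\min\operatorname{supp}\psi$ and restrict $\tau_0$ to a compact subset of $(0,\infty)$. By (A.4), $t_0>0$ for all small $\delta$. Suppose that $H$ has a second order expansion at $(x_0,\tau_0)$. Then $\nabla H=wc_0$ there. For $\eta>0$, let $T$ be its second order Taylor polynomial plus $\eta(|x-x_0|^2+|\tau-\tau_0|^2)/2$, so that $T\ge H$ near the point. Put $a=H(x_0,\tau_0)$ and
$$x(c)=x_0+a(c-c_0),\qquad u(c,t)=w\,x(c)^{\mathrm T}c-T\big(x(c),\,t+\tau_0-t_0\big).$$
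By the definition of $H$, $u\le0$ on $\Sigma$ near $(c_0,t_0)$, with equality at that point.

At $(c_0,t_0)$, the Euclidean gradient of $u$ in $c$ is $wx_0$, and its Euclidean Hessian is $2awI-a^2\nabla^2T$. The spherical Hessian is obtained by restricting this form to the tangent space and subtracting $(wx_0^{\mathrm T}c_0)I=aI$. As $\nabla^2T$ is positive semidefinite, Lemma A.2(c) gives
$$-\partial_\tau H\ge(2w-1)ka-a^2(\Delta H+n\eta).$$
Letting $\eta\to0$ and recalling that $a=H$, we obtain
$$\Delta H\ge\frac{(2w-1)k}{H}+\frac{\partial_\tau H}{H^2}.$$
Together with (A.2) and $w=|\nabla H|$, this yields, almost everywhere in the chosen time range,
$$\Delta_{\mathbb S}\Phi(H)\ge\psi'(H)(w^2-H^2)+\psi(H)\Big\{\frac{(2w-1)k}{H}-(n-1)H\Big\}+\partial_\tau\chi(H).$$
Where $H<z_0$, all terms vanish.

Since $\Phi$ is smooth and nondecreasing, $\Phi(H(\cdot,\tau))$ is semiconvex on $\mathbb S$. Also, $\chi(H)$ is locally Lipschitz. So the last inequality holds in the sense of distributions. Let $\delta\to0$ along a sequence and use bounded convergence. □

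PROOF OF PROPOSITION 2.1. For $s>0$, $\nu_s$ has a smooth density $p_s$, with $\partial_sp_s=\Delta_{\mathbb S}p_s$. For $z\in[0,1]$, $\tau\ge0$ and $s>0$, put
$$Q(z,\tau,s)=\nu_s\{h(\cdot,\tau)\ge z\},\qquad Q_*(z,s)=\nu_s\{h_*\ge z\},\qquad D=Q_*-Q .$$
By Lemma A.2(a), we must show that $D(z,0,s_1)\le0$ for each fixed $s_1>0$.

We have $|\nabla_{\mathbb S}h|^2=1-h^2$ almost everywhere, so the level sets of $h(\cdot,\tau)$ at levels below $1$ are null. The same holds for $h_*$. Thus $D$ is continuous in $z\in[0,1]$.

Let $\kappa$ be a smooth probability density with compact support in $(0,\varepsilon)$, and define
$$D^\varepsilon(z,\tau,s)=\iint D(z,\tau',s')\,\kappa(\tau'-\tau)\,\kappa(s'-s)\,d\tau'ds',\qquad\tau,s\ge0 .$$
This function is bounded. It is jointly continuous, and so are its derivatives in $\tau$ and $s$.

*The differential inequality.* For smooth $\Psi$ with $\Psi(0)=0$, we have $\int\Psi(h)\,d\nu_s=\int_0^1\Psi'Q\,dz$, and similarly for $h_*$. Test Lemma A.3 and (A.3) against $p_{s'}(x)\kappa(\tau'-\tau)$, integrate against $\kappa(s'-s)$, and subtract. The result is
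$$\int_0^1\psi\,\partial_sD^\varepsilon\,dz\le\int_0^1(L\Phi)'D^\varepsilon\,dz+\int_0^1\frac{\psi}{z^2}\,\partial_\tau D^\varepsilon\,dz .$$
As $\psi\ge0$ is arbitrary, for each $(\tau,s)$ we have, in the sense of distributions on $(0,1)$,
$$\mathcal MD^\varepsilon\ge\partial_sD^\varepsilon-z^{-2}\partial_\tau D^\varepsilon,\qquad\mathcal M=(1-z^2)\partial_z^2-(2z+b)\partial_z . \tag{A.5}$$

*The initial values.* Choose $\eta=\eta(\varepsilon)$, tending to $0$ with $\varepsilon$, such that $\mathbb P(|\Theta_s-\Theta_0|>\eta)\le\eta$ for $s\le\varepsilon$. Let $J(z)=\nu\{h_*\ge z\}$. By hypothesis, $J$ is uniformly continuous on $\mathbb R$. The functions $h(\cdot,\tau)$ and $h_*$ are nonexpansive, $\nu$ is $q$-aligned, and $\Sigma_\tau\in\mathcal Z$ by Lemma A.2(b). Hence, for $s\le\varepsilon$,
$$Q(z,\tau,s)\ge J(z+\eta)-\eta,\qquad Q_*(z,s)\le J(z-\eta)+\eta .$$
Consequently $D^\varepsilon(z,\tau,0)\le e(\varepsilon)$ for all $(z,\tau)$, where $0\le e(\varepsilon)\to0$ as $\varepsilon\to0$.

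*The boundary values.* Fix $\varepsilon$ and $\alpha>0$. Since $Z_*$ is a null set, $D^\varepsilon(1,\tau,s)\le0$. For any $c\in\Sigma_\tau$,
$$D(z,\tau,s)\le\nu_s\{x:|x^{\mathrm T}c|<z\}.$$
The densities $p_s$ are uniformly bounded for $s$ in compact subsets of $(0,\infty)$. So there is $z_1\in(0,1)$ such that $D^\varepsilon\le\alpha$ whenever $z\le z_1$, $\tau\ge0$ and $0\le s\le s_1$.

*The maximum principle.* The function
$$D^\varepsilon-\alpha s-\tfrac12\alpha z_1^2\,\tau$$
attains its maximum over $[0,1]\times[0,\infty)\times[0,s_1]$ at some point $(z,\tau,s)$. Suppose that this maximum exceeds $e(\varepsilon)+\alpha$. By the previous two steps, $s>0$ and $z_1<z<1$. At this point $\partial_sD^\varepsilon\ge\alpha$ and $\partial_\tau D^\varepsilon\le\alpha z_1^2/2$, even if $s=s_1$ or $\tau=0$. So the right side of (A.5) is at least $\alpha/2$ there.

By continuity, $\mathcal MD^\varepsilon(\cdot,\tau,s)\ge\alpha/4$ on an interval around $z$. Let $y$ be a smooth solution of $\mathcal My=0$ with $y'>0$ on this interval. In the coordinate $y$, the operator is $\mathcal M=(1-z^2)(y')^2\partial_y^2$. Thus $D^\varepsilon(\cdot,\tau,s)$ is a strictly convex function of $y$ and cannot have an interior maximum. This contradiction shows that
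$$D^\varepsilon(z,0,s_1)\le e(\varepsilon)+\alpha(1+s_1)\qquad\text{for all }z\in[0,1].$$

Letting $\alpha\to0$ gives $D^\varepsilon(z,0,s_1)\le e(\varepsilon)$. By the upper semicontinuity of $h$ and Fatou's lemma, $\limsup Q(z,\tau,s)\le Q(z,0,s_1)$ as $(\tau,s)\to(0,s_1)$. Also, $Q_*$ is continuous in $s$. Therefore
$$D(z,0,s_1)\le\liminf_{\varepsilon\to0}D^\varepsilon(z,0,s_1)\le0 .\qquad\square$$
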